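\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}

\begin{document}
\title{A Short Proof of the Strong Duality Theorem for Continuous-Time Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu used discretized primal and dual problems to prove strong duality for
continuous-time linear programs with piecewise continuous coefficients.
We obtain the same theorem, including its bounds and its pointwise assertions,
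from one pair of perturbed equations. The contraction principle solves the
equations, Gronwall's lemma bounds the solution, and one weak limit gives both
optimal solutions and the equality of their values. No discretization,
separation theorem or other duality theorem is used, and the coefficients
need only be measurable and essentially bounded.
\end{abstract}

\section{Introduction}

In Wu \cite[Theorem 5.1]{wu}, strong duality is proved by partitioning the time
interval, applying finite-dimensional duality, and estimating the errors of the
resulting step functions. The proof also needs existence theorems for perturbed
primal and dual problems, continuity of their optimal values, and two truncation
results that replace dual feasible solutions by uniformly bounded ones.
Here we take a shorter route. Writing the primal and dual constraints as
$A\vz\leq\vc$ and $A^{*}\vw\geq\va$, we solve
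\[\epsilon\vz=(\va-A^{*}\vw)^{+},\qquad\epsilon\vw=(A\vz-\vc)^{+}\]
and let $\epsilon\rightarrow 0+$. In these equations a variable is positive only
where the constraint paired with it is violated. A violated primal constraint
must contain a positive primal variable, so the dual constraint paired with that
variable is violated too. This second violation is an \emph{upper} bound for the
dual variable, and it has exactly the form required by Gronwall's lemma.

The subject goes back to the bottleneck problems of Bellman \cite{bel}.
Duality theorems were proved through discretization by Tyndall \cite{tyn} for
constant matrices and by Levinson \cite{lev} for continuous ones.
Grinold \cite{gri69,gri70} and Schechter \cite{sch} relaxed the hypotheses, and
Tr\"oltzsch \cite{tro} studied cases in which the known theorems give no dual
solution in the usual spaces. Shapiro \cite{sha} treated the problem through
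conjugate duality for conic linear programs; see also Dimou \cite{dim}.
The conic approach avoids partitions, but it rests on an abstract duality theorem
proved by separation. One must then verify a closedness or semicontinuity
hypothesis to exclude a gap, and give a further argument, such as truncation,
to show that the dual value is attained. The proof below needs none of these steps.

The tools we use are known. Adding $\epsilon$ times the identity to a monotone
problem, and solving the result by a projected contraction, is the method of
Lions and Stampacchia \cite{lio}. We apply it to the classical skew-symmetric
form of a primal-dual pair and prove what we need. The closest work in spirit is
that of Korman, McCann and Seis \cite{kor}, who derived linear programming duality
for capacity-constrained transport from a quadratic penalization.
The use of Gronwall's lemma and the exponential majorants come from
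Levinson \cite{lev}, as in \cite{wu}. Our contribution is the observation that
the solution of the perturbed equations obeys these majorants automatically
(Proposition~\ref{bound}), and the resulting proof. We claim no priority for
the passage from piecewise continuous to measurable coefficients.

Section 2 states the problems and records weak duality. Section 3 solves the
perturbed equations and bounds their solution. Section 4 deduces strong duality.

\section{Formulation}

We write $L^{\infty}_{p}[0,T]$ and $L^{2}_{p}[0,T]$ for the usual Lebesgue spaces
of $\mathbb{R}^{p}$-valued functions. On the latter we use
$\langle\vx,\vy\rangle=\int_{0}^{T}\vx^{\top}(t)\vy(t)dt$ and its norm
$\|\cdot\|_{2}$. Inequalities and the positive part $x^{+}=\max\{x,0\}$ are
understood entrywise.

Let $\va\in L^{\infty}_{q}[0,T]$ and $\vc\in L^{\infty}_{p}[0,T]$, and let $B$ and
$K$ be $p\times q$ matrices with entries in $L^{\infty}[0,T]$ and
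$L^{\infty}([0,T]\times[0,T])$, respectively. The primal and dual problems are
\begin{eqnarray*}
\mbox{(CLP)} & \max & \int_{0}^{T}\va^{\top}(t)\vz(t)dt\\
& \mbox{subject to} & B(t)\vz(t)\leq\vc(t)+\int_{0}^{t}K(t,s)\vz(s)ds
\mbox{ a.e. in $[0,T]$},\\
&& \vz\in L^{\infty}_{q}[0,T],\quad\vz(t)\geq\vo\mbox{ a.e. in $[0,T]$},
\end{eqnarray*}
and
\begin{eqnarray*}
\mbox{(DCLP)} & \min & \int_{0}^{T}\vc^{\top}(t)\vw(t)dt\\
& \mbox{subject to} & B^{\top}(t)\vw(t)\geq\va(t)+\int_{t}^{T}K^{\top}(s,t)\vw(s)ds
\mbox{ a.e. in $[0,T]$},\\
&& \vw\in L^{\infty}_{p}[0,T],\quad\vw(t)\geq\vo\mbox{ a.e. in $[0,T]$}.
\end{eqnarray*}
Imposing the constraints at every $t\in[0,T]$ gives the problems
$(\mbox{CLP}^{*})$ and $(\mbox{DCLP}^{*})$. The formulation of a starred problem
presupposes that the integrals in its constraints exist for every $t$.
Following \cite{wu}, we set
\[\tau=\max_{j}\|a_{j}\|_{\infty},\quad\zeta=\max_{i}\|c_{i}\|_{\infty},\quad
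\nu=\max_{j}\sum_{i=1}^{p}\|K_{ij}\|_{\infty},\quad
\phi=\max_{i}\sum_{j=1}^{q}\|K_{ij}\|_{\infty}.\]
Note that $\nu\leq\sum_{i,j}\|K_{ij}\|_{\infty}\leq p\phi$.

Since $B$ and $K$ are essentially bounded, the formula
\[(A\vz)(t)=B(t)\vz(t)-\int_{0}^{t}K(t,s)\vz(s)ds\]
defines a bounded operator $A:L^{2}_{q}[0,T]\rightarrow L^{2}_{p}[0,T]$.
By Fubini's theorem, its adjoint is
\[(A^{*}\vw)(t)=B^{\top}(t)\vw(t)-\int_{t}^{T}K^{\top}(s,t)\vw(s)ds.\]
The integral constraints of (CLP) and (DCLP) thus read $A\vz\leq\vc$ and
$A^{*}\vw\geq\va$.

\begin{Thm}[Weak Duality Theorem]\label{weak}
Every feasible solution $\vz$ of {\em (CLP)} and every feasible solution $\vw$ of
{\em (DCLP)} satisfy $\langle\va,\vz\rangle\leq\langle\vc,\vw\rangle$.
\end{Thm}
\begin{proof}
Since $\vz$ and $\vw$ are nonnegative,
$\langle\va,\vz\rangle\leq\langle A^{*}\vw,\vz\rangle
=\langle\vw,A\vz\rangle\leq\langle\vw,\vc\rangle$.
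\end{proof}

Apart from basic integration theory, we shall quote two textbook facts.
A contraction of a Hilbert space into itself has a fixed point, and a bounded
sequence in a Hilbert space has a weakly convergent subsequence.

\section{Perturbed Formulation}

For $\epsilon>0$, we look for $\vz\in L^{2}_{q}[0,T]$ and $\vw\in L^{2}_{p}[0,T]$
such that
\begin{equation}\label{sys}
\epsilon\vz=(\va-A^{*}\vw)^{+}\quad\mbox{and}\quad
\epsilon\vw=(A\vz-\vc)^{+}\quad\mbox{a.e. in $[0,T]$}.
\end{equation}
Any such pair is approximately feasible, in the sense that
\begin{equation}\label{feas}
\vz\geq\vo,\quad\vw\geq\vo,\quad A\vz\leq\vc+\epsilon\vw,\quad
A^{*}\vw\geq\va-\epsilon\vz\quad\mbox{a.e. in $[0,T]$}.
\end{equation}

\begin{Pro}\label{exist}
For each $\epsilon>0$, the system $(\ref{sys})$ has a solution $(\vz,\vw)$,
and this solution satisfies
\begin{equation}\label{gap}
\langle\va,\vz\rangle\geq\langle\vc,\vw\rangle .
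\end{equation}
\end{Pro}
\begin{proof}
In the Hilbert space $L^{2}_{q+p}[0,T]$, write $\vx=(\vz,\vw)$,
$\vb=(\va,-\vc)$ and $S\vx=(A^{*}\vw,-A\vz)$. The operator $S$ is bounded,
$\langle S\vx,\vx\rangle=0$ for every $\vx$, and (\ref{sys}) becomes
$\epsilon\vx=(\vb-S\vx)^{+}$. Put $\lambda=\|S\|^{2}/\epsilon$, where $\|S\|$ is
the operator norm, and define
\[F(\vx)=\frac{(\lambda\vx+\vb-S\vx)^{+}}{\lambda+\epsilon}.\]
Taking positive parts does not increase distances, and $S(\vx-\vy)$ is orthogonal
to $\vx-\vy$. Hence
\[\|F(\vx)-F(\vy)\|_{2}^{2}
\leq\frac{\lambda^{2}+\|S\|^{2}}{(\lambda+\epsilon)^{2}}\,\|\vx-\vy\|_{2}^{2}
=\frac{\lambda}{\lambda+\epsilon}\,\|\vx-\vy\|_{2}^{2}.\]
So $F$ is a contraction and has a fixed point $\vx\geq\vo$. With $\vr=\vb-S\vx$,
we have $(\lambda+\epsilon)\vx=(\lambda\vx+\vr)^{+}$. Where $x_{k}(t)>0$, this
gives $r_{k}(t)=\epsilon x_{k}(t)$. Where $x_{k}(t)=0$, it gives $r_{k}(t)\leq 0$.
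Thus $\epsilon\vx=\vr^{+}$, which is (\ref{sys}). The same two cases show that
\[\langle\va,\vz\rangle-\langle\vc,\vw\rangle=\langle\vb,\vx\rangle
=\langle\vr,\vx\rangle=\epsilon\|\vx\|_{2}^{2}\geq 0.\qedhere\]
\end{proof}

Inequality (\ref{gap}) is the reverse of weak duality. It remains to bound the
solution as $\epsilon\rightarrow 0+$.

\begin{Lem}[Gronwall's lemma]\label{gron}
Let $g$ be integrable on $[0,T]$, and let $\theta_{1},\theta_{2}\geq 0$. If
$g(t)\leq\theta_{1}+\theta_{2}\int_{0}^{t}g(s)ds$ a.e., then
$g(t)\leq\theta_{1}e^{\theta_{2}t}$ a.e.
\end{Lem}
\begin{proof}
The function $G(t)=\theta_{1}+\theta_{2}\int_{0}^{t}g(s)ds$ is absolutely
continuous, and $G'=\theta_{2}g\leq\theta_{2}G$ a.e. Hence
$e^{-\theta_{2}t}G(t)$ is nonincreasing, and
$g(t)\leq G(t)\leq\theta_{1}e^{\theta_{2}t}$ a.e.
\end{proof}

We now bring in the sign conditions of \cite[Theorem 5.1]{wu}:
\begin{itemize}
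\item[(H1)] $\vc(t)\geq\vo$ a.e. in $[0,T]$;
\item[(H2)] $K(t,s)\geq\vo$ a.e. in $[0,T]\times[0,T]$;
\item[(H3)] there is a constant $\sigma>0$ such that, for a.e. $t\in[0,T]$, every
nonzero entry of $B(t)$ is at least $\sigma$ and every column of $B(t)$ has a
positive sum.
\end{itemize}
Wherever (H3) holds, $B(t)\geq\vo$ and each column sum of $B(t)$ is at least
$\sigma$. Define
\begin{equation}\label{rho}
\rho(t)=\frac{\tau}{\sigma}\,e^{\nu(T-t)/\sigma},\quad\mbox{so that}\quad
\sigma\rho(t)=\tau+\nu\int_{t}^{T}\rho(s)ds.
\end{equation}

\begin{Pro}\label{bound}
Under {\em (H1)--(H3)}, every solution $(\vz,\vw)$ of $(\ref{sys})$ satisfies
\begin{equation}\label{bds}
\max_{i}w_{i}(t)\leq\rho(t)\quad\mbox{and}\quad
\sum_{j=1}^{q}z_{j}(t)\leq\frac{p\,(\zeta+\epsilon\rho(0))}{\sigma}\,
e^{\nu t/\sigma}\quad\mbox{a.e. in $[0,T]$}.
\end{equation}
\end{Pro}
\begin{proof}
The functions $g=\max_{i}w_{i}$ and $h=\sum_{j}z_{j}$ are nonnegative and
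integrable. Fix a time $t$ at which (\ref{sys}), (H1), (H3) and the bounds
$a_{j}(t)\leq\tau$, $c_{i}(t)\leq\zeta$ hold, and at which $K(t,s)$ and $K(s,t)$
are nonnegative with column sums at most $\nu$ for a.e. $s$.
By Fubini's theorem, almost every $t$ qualifies.

Suppose that $g(t)>0$, and choose $i$ with $w_{i}(t)=g(t)$. The second equation
of (\ref{sys}) gives $(A\vz)_{i}(t)>c_{i}(t)$, and so
\[\sum_{j=1}^{q}B_{ij}(t)z_{j}(t)
>c_{i}(t)+\sum_{j=1}^{q}\int_{0}^{t}K_{ij}(t,s)z_{j}(s)ds\geq 0.\]
Therefore some $j$ has $z_{j}(t)>0$ and $B_{ij}(t)\geq\sigma$. For this $j$, the
first equation of (\ref{sys}) gives $(A^{*}\vw)_{j}(t)<a_{j}(t)$, and so
\[\sigma g(t)\leq\sum_{k=1}^{p}B_{kj}(t)w_{k}(t)
<a_{j}(t)+\sum_{k=1}^{p}\int_{t}^{T}K_{kj}(s,t)w_{k}(s)ds
\leq\tau+\nu\int_{t}^{T}g(s)ds.\]
The inequality $\sigma g(t)\leq\tau+\nu\int_{t}^{T}g(s)ds$ is also true when
$g(t)=0$. Applying Lemma~\ref{gron} to $t\mapsto g(T-t)$, we get $g\leq\rho$ a.e.

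Next, adding the $p$ rows of $A\vz\leq\vc+\epsilon\vw$ and using $g\leq\rho(0)$
gives
\[\sigma h(t)\leq\sum_{i=1}^{p}\sum_{j=1}^{q}B_{ij}(t)z_{j}(t)
\leq p\,(\zeta+\epsilon\rho(0))+\nu\int_{0}^{t}h(s)ds\quad\mbox{a.e.}\]
Lemma~\ref{gron} now yields the bound for $h$.
\end{proof}

\section{Strong Duality Theorem}

The theorem follows by letting $\epsilon$ tend to zero.

\begin{Thm}[Strong Duality Theorem]\label{main}
Let the entries of $\va$, $\vc$, $B$ and $K$ be measurable and essentially
bounded, and assume {\em (H1)--(H3)}. Then {\em (CLP)} and {\em (DCLP)} have
optimal solutions $\vz^{*}$ and $\vw^{*}$ with
\[\int_{0}^{T}\va^{\top}(t)\vz^{*}(t)dt=\int_{0}^{T}\vc^{\top}(t)\vw^{*}(t)dt,\]
which satisfy, for all $i$, $j$ and every $t\in[0,T]$,
\begin{align}
& 0\leq z_{j}^{*}(t)\leq\frac{p\zeta}{\sigma}\,e^{\nu t/\sigma}
\leq\frac{p\zeta}{\sigma}\,e^{p\phi T/\sigma},\label{zb}\\
& 0\leq w_{i}^{*}(t)\leq\rho(t)\leq\frac{\tau}{\sigma}\,e^{\nu T/\sigma}.\label{wb}
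\end{align}
For the starred problems, we have in addition the following.
\begin{enumerate}
\item[{\em (i)}] Assume that, for every $t\in[0,T]$, we have $\vc(t)\geq\vo$ and
$K(t,s)\geq\vo$ for a.e. $s$. Then $\vz^{*}$ is optimal for both {\em (CLP)} and
$(\mathrm{CLP}^{*})$, so their optimal values agree.

\item[{\em (ii)}] Assume that {\em (H3)} holds for every $t\in[0,T]$. Then some
$\bar{\vw}$ equal to $\vw^{*}$ a.e. is optimal for both {\em (DCLP)} and
$(\mathrm{DCLP}^{*})$, so their optimal values agree. If the bounds
$a_{j}\leq\tau$ and $\sum_{i}|K_{ij}|\leq\nu$ also hold everywhere for each $j$,
then $\bar{\vw}$ satisfies $(\ref{wb})$ for every $t$, and we may take
$\vw^{*}=\bar{\vw}$.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $(\vz^{(n)},\vw^{(n)})$ be given by Proposition~\ref{exist} with
$\epsilon=1/n$. By Proposition~\ref{bound}, this sequence is bounded in
$L^{2}_{q+p}[0,T]$. Hence $(\vz^{(n)},\vw^{(n)})/n\rightarrow\vo$, and a
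subsequence of $(\vz^{(n)},\vw^{(n)})$ converges weakly to some
$(\vz^{*},\vw^{*})$.

The bounded operators $A$ and $A^{*}$ preserve weak convergence. Also, a weak
limit $f$ of nonnegative functions is nonnegative a.e., as one sees by
integrating over $\{f<0\}$. We may therefore pass to the limit in (\ref{feas}),
(\ref{gap}) and (\ref{bds}). We find that (\ref{zb}) and (\ref{wb}) hold a.e.,
and that
\[A\vz^{*}\leq\vc\mbox{ a.e.},\qquad A^{*}\vw^{*}\geq\va\mbox{ a.e.},\qquad
\langle\va,\vz^{*}\rangle\geq\langle\vc,\vw^{*}\rangle .\]
Thus $\vz^{*}$ and $\vw^{*}$ are essentially bounded and feasible.
By Theorem~\ref{weak}, their values are equal and both are optimal.

The rest concerns only values on a null set, which affect none of the integrals.
Let $N$ be a null set outside which $\vz^{*}$ and $\vw^{*}$ satisfy all the
constraints as well as (\ref{zb}) and (\ref{wb}). Redefine both functions to be
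zero on $N$. Then (\ref{zb}) and (\ref{wb}) hold for every $t$.
The feasible set of a starred problem lies inside that of the unstarred problem,
so for optimality in (i) and (ii) it suffices to meet the constraints on $N$.

For part (i), each $t\in N$ satisfies
$B(t)\vz^{*}(t)=\vo\leq\vc(t)+\int_{0}^{t}K(t,s)\vz^{*}(s)ds$.

For part (ii), let $\bar{\vw}=\vw^{*}$ outside $N$. For $t\in N$, let every entry
of $\bar{\vw}(t)$ equal
\[m(t)=\frac{1}{\sigma}\max_{j}\left(a_{j}(t)
+\sum_{i=1}^{p}\int_{t}^{T}K_{ij}(s,t)w_{i}^{*}(s)ds\right)^{+}.\]
Then $\sum_{i}B_{ij}(t)\bar{w}_{i}(t)\geq\sigma m(t)$ for each $j$, so the dual
constraints hold at $t$. Under the additional bounds, (\ref{wb}) and (\ref{rho})
give $\sigma m(t)\leq\tau+\nu\int_{t}^{T}\rho(s)ds=\sigma\rho(t)$, so
$\bar{\vw}$ satisfies (\ref{wb}) on $N$ too.
\end{proof}

\begin{Rem}
Theorem~\ref{main} contains \cite[Theorem 5.1]{wu}, which also assumes piecewise
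continuity. To obtain a common optimal solution of (DCLP) and
$(\mbox{DCLP}^{*})$, that theorem further asks that $a_{j}$ and $\sum_{i}K_{ij}$
be bounded everywhere by $\tau$ and $\nu$. Part (ii) shows that neither bound is
needed for this purpose. They matter only if the common solution is to obey
(\ref{wb}) at every point.

For that stronger conclusion, the bound on $K$ has to be read with absolute
values, as in the definition of $\nu$. The two readings coincide when $K\geq\vo$
everywhere, but not in general. Take $T=1$, $p=2$, $q=1$, $a=1$,
$\vc=(1,2)^{\top}$ and $B=(1,1)^{\top}$, and let $K$ vanish except that
$K(s,0)=(2,-2)^{\top}$. Then $\tau=\sigma=1$, $\nu=0$ and $K_{11}+K_{21}=0$
everywhere. Every optimal solution of (DCLP) equals $(1,0)^{\top}$ a.e., so the
constraint at $t=0$ demands $w_{1}(0)+w_{2}(0)\geq 3$, whereas (\ref{wb}) allows
at most $2$.
\end{Rem}

\begin{thebibliography}{99}

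\bibitem{bel} R. Bellman, {\em Dynamic Programming}, Princeton University Press,
1957.

\bibitem{dim} N. Dimou, Duality theory and characterizations of optimal solutions
for a class of conic linear problems, arXiv:2211.02522, 2022.

\bibitem{gri69} R. C. Grinold, Continuous programming part one: linear objectives,
{\em J. Math. Anal. Appl.} 28 (1969), 32--51.

\bibitem{gri70} R. C. Grinold, Symmetric duality for continuous linear programs,
{\em SIAM J. Appl. Math.} 18 (1970), 84--97.

\bibitem{kor} J. Korman, R. J. McCann and C. Seis, An elementary approach to linear
programming duality with application to capacity constrained transport,
{\em J. Convex Anal.} 22 (2015), 797--808; see also arXiv:1309.3022.

\bibitem{lev} N. Levinson, A class of continuous linear programming problems,
{\em J. Math. Anal. Appl.} 16 (1966), 73--83.

\bibitem{lio} J.-L. Lions and G. Stampacchia, Variational inequalities,
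{\em Comm. Pure Appl. Math.} 20 (1967), 493--519.

\bibitem{sch} M. Schechter, Duality in continuous linear programming,
{\em J. Math. Anal. Appl.} 37 (1972), 130--141.

\bibitem{sha} A. Shapiro, On duality theory of conic linear problems, in
{\em Semi-Infinite Programming: Recent Advances} (M. A. Goberna and M. A. L\'opez,
eds.), Kluwer, 2001, 135--165.

\bibitem{tro} F. Tr\"oltzsch, On duality and the maximum principle for continuous
linear programming problems, {\em Z. Anal. Anwend.} 4 (1985), 525--535.

\bibitem{tyn} W. F. Tyndall, A duality theorem for a class of continuous linear
programming problems, {\em J. Soc. Indust. Appl. Math.} 13 (1965), 644--666.

\bibitem{wu} H.-C. Wu, Strong duality theorem for continuous-time linear
programming problems, arXiv:1405.2190, 2014.

\end{thebibliography}
\end{document}
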